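\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\IC}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\T}{\mathsf T}
\newcommand{\Rk}{\mathsf P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\begin{frontmatter}
\title{Rank-one Products, the Finiteness Property, and Exponentially Convergent Approximation of the Joint Spectral Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We strengthen both parts of the rank-one characterization of the joint spectral radius due to Liu and Xiao. In the first part, we prove that a finite matrix family has the finiteness property whenever the number of words of length $k$ whose product has rank greater than one grows subexponentially. We also determine exactly which factor-closed sets of words may be exempted from the rank-one requirement without losing the finiteness property. In the second part, we prove that for every finite family with positive joint spectral radius, the rank-one approximations of the products of length $k$, taken in a suitable exterior power, give the joint spectral radius with an error exponentially small in $k$. The base of the exponential depends on the family and cannot be improved in general. A modified formula gives exponentially convergent lower bounds without knowledge of the exterior power. Examples show the sharpness of the estimates.
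\end{abstract}
\end{frontmatter}

\section{Introduction}

The joint spectral radius measures the fastest exponential growth that can be produced by multiplying matrices from a given family. It governs the stability of switched linear systems, the regularity of wavelets, and several counting problems for words \cite{Jungers}. It is hard to compute, so one wants to know when a single product attains it, and how quickly it can be approximated otherwise.

Let $\F=\{A_1,\dots,A_m\}\subset\IC^{n\times n}$ be a finite indexed family, with repetitions allowed. For a word $w=i_1\cdots i_k$ over $\{1,\dots,m\}$, write $|w|=k$ and $A_w=A_{i_1}\cdots A_{i_k}$, and put $\F_k=\{A_w:|w|=k\}$. The joint spectral radius (JSR) of Rota and Strang \cite{RS} is
\[
\rho(\F)=\lim_{k\to\infty}\max_{A\in\F_k}\|A\|^{1/k}.
\]
We have $\rho(\F_k)=\rho(\F)^k$, and for every operator norm and every $k\ge1$,
\begin{equation}\label{basic}
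\max_{A\in\F_k}\rho(A)^{1/k}\le\rho(\F)\le\max_{A\in\F_k}\|A\|^{1/k}.
\end{equation}
The supremum over $k$ of the left side is $\rho(\F)$ \cite{BW}. If it is attained, $\F$ is said to have the \emph{finiteness property} \cite{LW}. This is automatic when $\rho(\F)=0$, but it fails for some pairs of $2\times2$ matrices \cite{BM,BTV}.

Rank-one matrices have been used in this subject in two ways. The first concerns the finiteness property. Liu and Xiao \cite{LX} proved it for families in which at most one member has rank greater than one, extending the result for pairs in \cite{Dai}. Ahmadi and Parrilo \cite{AP} identified the JSR of a rank-one family with a maximum cycle mean, which Karp's algorithm \cite{Karp} computes. The strongest result of this kind known to us is due to Morris \cite{MorrisRank}: if $\F$ lacks the finiteness property, then so does its subfamily of matrices of rank at least two, and the two families have the same JSR. These theorems require rank-one \emph{members}. They say nothing, for instance, about two matrices of rank two whose product has rank one.

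The second use is for approximation. Let $\Rk(A)$ be a term of the singular value decomposition (SVD) $A=\sum_i\sigma_iu_iv_i^*$ whose trace has the largest modulus. Liu and Xiao \cite{LX} showed that
\begin{equation}\label{LXformula}
\rho(\F)=\limsup_{k\to\infty}\tilde\rho_k,\qquad \tilde\rho_k=\rho(\Rk(\F_k))^{1/k},
\end{equation}
and that the limit exists for nonnegative families with a primitive product. They left the convergence rate open. For comparison, the upper bound in (\ref{basic}) has error $O((\log k)/k)$, and this error can be of order $1/k$. Morris proved that the best of the first $k$ lower bounds in (\ref{basic}) has error $O(k^{-j})$ for every $j$. See \cite{MorrisRapid} for these facts, and \cite{Bui} for explicit estimates of order $1/k$ for nonnegative families.

This paper makes two contributions.
\begin{enumerate}
\item[(i)] If $\F$ lacks the finiteness property, we find two distinct words of equal length all of whose concatenations are nearly spectrum maximizing and have at least two nonzero eigenvalues (Theorem \ref{free}). This contains the finiteness conclusions of \cite{LX,MorrisRank}. It also gives a necessary and sufficient condition for a pattern of rank-one products to force the finiteness property (Theorem \ref{language}).
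\item[(ii)] For every finite family with $\rho(\F)>0$, we turn (\ref{LXformula}) into a limit with exponentially small error, by using the leading singular term in an appropriate exterior power (Theorem \ref{exp}). No irreducibility, positivity or invertibility is assumed. We also give rates for $\tilde\rho_k$ itself under additional hypotheses, including the one used in \cite{LX} (Theorem \ref{original}).
\end{enumerate}

Several ingredients come from earlier work. Recurrent extremal sequences, and the number of singular values that grow at the maximal rate, are used by Morris \cite{MorrisRapid} and by Bochi and Garibaldi \cite{BG}. The link between the second exterior power and asymptotic rank one is in \cite[Lemma 3.2]{MorrisCrit}. Lemma \ref{bounded} is a form of the non-resonance principle of Chitour, Mason and Sigalotti \cite{CMS}. Our cone estimates follow the idea of the avalanche principle of Goldstein and Schlag \cite{GS}; see also \cite{DK}.

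Section 2 treats the finiteness property, and Section 3 treats rank-one approximation. Section 4 shows by examples that the rates are sharp. Section 5 contains concluding remarks.

\section{Matrix families with rank-one products}

From now on $\|\cdot\|$ denotes the Euclidean norm and its operator norm. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, with $\sigma_j=0$ when $j$ exceeds the dimension. The exterior powers satisfy
\[
\Lambda^s(AB)=\Lambda^sA\,\Lambda^sB,\qquad
\|\Lambda^sA\|=\sigma_1(A)\cdots\sigma_s(A),\qquad
\rho(\Lambda^sA)\le\rho(A)^s.
\]
The singular values of $\Lambda^sA$ are the products of $s$ singular values of $A$ with distinct indices. In particular, $\Lambda^sA$ vanishes when $\rank A<s$ and has rank one when $\rank A=s$. Operations on families are applied member by member.

Clearly $\rho(\Lambda^s\F)\le\rho(\F)^s$. For $\rho(\F)>0$, define the \emph{index} $r$ and the \emph{gap ratio} $\theta$ of $\F$ by
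\begin{equation}\label{index}
r=\max\{1\le s\le n:\rho(\Lambda^s\F)=\rho(\F)^s\},\qquad
\theta=\frac{\rho(\Lambda^{r+1}\F)}{\rho(\F)^{r+1}},
\end{equation}
with $\theta=0$ if $r=n$. Thus $r\ge1$ and $0\le\theta<1$ for every such family.

\subsection{The finiteness property}

We first show that $\Lambda^r\F$ has an extremal norm, even when $\F$ has none. We use the standard fact that a family with JSR one and no nontrivial common invariant subspace has bounded products \cite{BW,Wirth}.

\begin{Lemma}\label{bounded}
Let $\G=\{G_1,\dots,G_m\}$ satisfy $\rho(\G)\le1$. Suppose that there are $C\ge1$ and $\tau\in(0,1)$ with $\sigma_1(G_w)\sigma_2(G_w)\le C\tau^{|w|}$ for all $w$. Then $\sup_w\|G_w\|<\infty$.
\end{Lemma}

\begin{proof}
We use induction on the dimension. The claim holds if $\rho(\G)<1$ or if $\G$ is irreducible. Otherwise a unitary change of basis gives
\[
G_w=\bmat{P_w&X_w\\0&Q_w}.
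\]
The singular values of a submatrix do not exceed those of the whole matrix. By induction, $\|P_w\|,\|Q_w\|\le K$ for some $K\ge1$ and all $w$. Compressing $G_w$ to the leading left and right singular vectors of $P_w$ and $Q_w$ gives a triangular $2\times2$ matrix with determinant $\|P_w\|\|Q_w\|$. Hence
\[
\|P_w\|\|Q_w\|\le\sigma_1(G_w)\sigma_2(G_w)\le C\tau^{|w|}.
\]

For $w=i_1\cdots i_k$, put $y_j=\|P_{i_1\cdots i_{j-1}}\|\,\|Q_{i_{j+1}\cdots i_k}\|$. Then $y_j\le K^2$ and $\|X_w\|\le\max_i\|X_i\|\sum_jy_j$. If $j<l$ and $z=i_{j+1}\cdots i_{l-1}$, then
\[
y_jy_l\le K^4\|P_z\|\|Q_z\|\le K^4C\tau^{l-j-1}.
\]
Let $y_{j_0}$ be the largest of the $y_j$. For $j\ne j_0$ we get $y_j^2\le y_jy_{j_0}\le K^4C\tau^{|j-j_0|-1}$. So $\sum_jy_j$ is bounded independently of $w$.
\end{proof}

\begin{Lemma}\label{norm}
Let $\rho(\F)=1$, let $\theta<\tau<1$, and put $G_w=\Lambda^rA_w$. There are constants $C,K\ge1$ and a vector norm $\|\cdot\|_*$ such that, for all vectors $x$ and words $w$,
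\[
\|x\|\le\|x\|_*\le K\|x\|,\qquad \|G_w\|_*\le1,\qquad
\sigma_1(G_w)\sigma_2(G_w)\le C\tau^{|w|}.
\]
\end{Lemma}

\begin{proof}
If $r=n$, then $\sigma_2(G_w)=0$. If $r<n$, then $\sigma_2(G_w)$ is the product $\sigma_1\cdots\sigma_{r-1}\sigma_{r+1}$ of singular values of $A_w$, so
\[
\sigma_1(G_w)\sigma_2(G_w)\le\|A_w\|^{r-1}\|\Lambda^{r+1}A_w\|.
\]
The last of the three assertions now follows from the definition of $\theta$. By Lemma \ref{bounded}, the norm $\|x\|_*=\sup_w\|G_wx\|$, with the empty word included, satisfies the other two.
\end{proof}

For such a norm, the operator norms satisfy $K^{-1}\|X\|\le\|X\|_*\le K\|X\|$. Below, $\{a,b\}^+$ is the set of nonempty concatenations of the words $a$ and $b$, and a \emph{factor} of a word is a block of consecutive letters. Eigenvalues are counted with algebraic multiplicity.

\begin{Theorem}\label{free}
Let $\F$ be a finite family without the finiteness property, and let $r$ be its index. For every $\varepsilon\in(0,1)$ there are distinct words $a,b$ of equal length such that, for every $w\in\{a,b\}^+$, the matrix $A_w$ has at least $r+1$ nonzero eigenvalues and
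\[
\rho(A_w)^{1/|w|}\ge(1-\varepsilon)\rho(\F).
\]
\end{Theorem}

\begin{proof}
Scale $\F$ so that $\rho(\F)=1$, and use the notation of Lemma \ref{norm} for some fixed $\tau$. Since the finiteness property fails,
\begin{equation}\label{strict}
\rho(G_w)\le\rho(A_w)^r<1\quad\text{for every nonempty word }w.
\end{equation}

\emph{Choice of the words.} By (\ref{basic}) applied to $\Lambda^r\F$, there are words $w$ of every length with $\|G_w\|_*=1$. All factors of such a word have the same property. The one-sided infinite sequences all of whose factors have this property therefore form a nonempty compact shift-invariant set. By Birkhoff's recurrence theorem, this set contains a sequence $\omega$ in which every prefix occurs infinitely often. It is not periodic, since $\omega=ppp\cdots$ would give $\rho(G_p)=1$.

The ranks of the products along the prefixes of $\omega$ are nonincreasing, so they are eventually equal to some $s$. Let $z$ be a prefix with $\rank A_z=s$; its length will be taken large below. Define
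\[
\mathcal W=\{p:\ |p|\ge|z|\text{ and }pz\text{ is a prefix of }\omega\}.
\]
This set is infinite, and each of its words begins with $z$. Fix $p_1\in\mathcal W$. If $p_1p=pp_1$ for all $p\in\mathcal W$, then letting $|p|\to\infty$ gives $p_1\omega=\omega$, which is impossible. Choose $p_2\in\mathcal W$ with $p_1p_2\ne p_2p_1$, and set $a=p_1p_2$ and $b=p_2p_1$. We prove both conclusions for all concatenations of words in $\mathcal W$.

\emph{Nonzero eigenvalues.} Let $V$ be the range of $A_z$, and let $p\in\mathcal W$. The range of $A_p$ lies in $V$, and $A_pA_z$ has rank $s=\dim V$. Thus $A_p$ maps $V$ bijectively onto itself. Every product of such matrices therefore has at least $s$ nonzero eigenvalues.

Since $G_z\ne0$, we have $s\ge r$. If $s=r$, then the range of $G_z$ is a line containing the range of $G_p$. Hence $G_pG_z=\lambda G_z$ for an eigenvalue $\lambda$ of $G_p$. As $\|G_{pz}\|_*=\|G_z\|_*=1$, we get $|\lambda|=1$, contrary to (\ref{strict}). So $s\ge r+1$.

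\emph{Spectral radius.} We have $K^{-1}\le\sigma_1(G_z)\le K$. The SVD gives
\[
G_z=xy^*+E,\qquad \|x\|=1,\quad\|y\|\le K,\quad\|E\|\le\eta:=KC\tau^{|z|}.
\]
For $p=zp'\in\mathcal W$, it follows that $G_p=x\phi_p+E_p$, where the row vector $\phi_p=y^*G_{p'}$ has norm at most $K^2$, and $\|E_p\|\le K\eta$. From
\[
G_pG_z=(\phi_px)\,xy^*+E_pxy^*+G_pE
\]
and $\|G_pG_z\|\ge K^{-1}$, we obtain $|\phi_px|\ge K^{-2}-2K\eta$.

Put $\gamma=1/(4K^2)$, and take $z$ so long that $2K^2\sqrt\eta\le\gamma$. Then $|\phi_px|\ge2\gamma$. Suppose that $\|e\|\le\sqrt\eta\,|\alpha|$. We can write $G_p(\alpha x+e)=\alpha'x+e'$ with $\alpha'=\phi_p(\alpha x+e)$ and $e'=E_p(\alpha x+e)$, and then
\[
|\alpha'|\ge(2\gamma-K^2\sqrt\eta)|\alpha|\ge\gamma|\alpha|,\qquad
\|e'\|\le2K\eta|\alpha|\le\sqrt\eta\,|\alpha'|.
\]
Iterate this estimate, starting from $x$. If $w$ is a concatenation of $j$ words in $\mathcal W$, we get $\|G_w^l\|\ge\frac12\gamma^{jl}$ for all $l$. Consequently
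\[
\rho(A_w)^r\ge\rho(G_w)\ge\gamma^j\ge\gamma^{|w|/|z|}.
\]
It remains to take $z$ so long that also $\gamma^{1/(r|z|)}\ge1-\varepsilon$.
\end{proof}

\begin{Corollary}\label{criteria}
Let $\F$ be a finite family with $\rho(\F)>0$ and index $r$. Each of the following conditions implies the finiteness property.
\begin{enumerate}
\item[(1)] The number $N_k$ of words $w$ of length $k$ with $\rank A_w>r$ satisfies $\limsup_kN_k^{1/k}\le1$.
\item[(2)] The subfamily $\cR=\{A\in\F:\rank A>r\}$ is empty, or satisfies $\rho(\cR)<\rho(\F)$, or has the finiteness property.
\end{enumerate}
Both conditions remain sufficient when $r$ is replaced by $1$.
\end{Corollary}

\begin{proof}
Suppose the finiteness property fails. Theorem \ref{free} gives $N_{j|a|}\ge2^j$ for all $j$, which excludes (1). For every $\varepsilon$, the word $a$ uses only members of $\cR$. Hence $\cR$ is nonempty and $\rho(\cR)=\rho(\F)$, so $\cR$ also lacks the finiteness property. This excludes (2). The same argument applies with $1$ in place of $r$, because $r\ge1$.
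\end{proof}

Condition (2) with $1$ in place of $r$ is Morris's result \cite[Corollary 1.2]{MorrisRank}. For the families of Liu and Xiao, at most one word of each length has rank greater than one. Condition (1) allows any subexponential number of such words. The next theorem shows that the obstruction found in Theorem \ref{free} is the only one.

\begin{Theorem}\label{language}
Let $\cL$ be a set of words over $\{1,\dots,m\}$ that contains all factors of its members. The following are equivalent.
\begin{enumerate}
\item[(1)] In every dimension, every family $\{A_1,\dots,A_m\}$ with $\rank A_w\le1$ for all nonempty $w\notin\cL$ has the finiteness property.
\item[(2)] There are no distinct words $a,b$ of equal length with $\{a,b\}^+\subset\cL$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Theorem \ref{free} shows that (2) implies (1). For the converse we use a block construction on a graph, similar to those in \cite{JB}. Suppose that $\{a,b\}^+\subset\cL$, where $a\ne b$ and $|a|=|b|=d$. By \cite{BM,BTV}, there is a pair $\{B_1,B_2\}$ of $2\times2$ matrices with JSR one and without the finiteness property.

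Let $\Gamma$ consist of two directed cycles of length $d$ with exactly one common vertex $o$. Label the edges so that the cycles, read from $o$, spell $a$ and $b$. Attach $B_1$ and $B_2$ to the first edges of the two cycles, and $I_2$ to all other edges. Let $A_i$ be the block matrix whose $(s,t)$ block is the matrix attached to the edge from $s$ to $t$ with label $i$, or zero if there is no such edge. Then $A_w=0$ unless $w$ is a factor of a word in $\{a,b\}^+$. So $\F=\{A_1,\dots,A_m\}$ satisfies the rank condition in (1).

A walk in $\Gamma$ is determined by its label and its endpoints. Indeed, its initial vertex determines it up to the first visit to $o$, and its final vertex determines it after the last visit. The complete cycles in between are determined by their labels. Thus each nonzero block of $A_w$ is a single product of at most $|w|/d+1$ matrices $B_j$. Moreover, each product of $l$ matrices $B_j$ is the $(o,o)$ block of some $A_w$ with $|w|=ld$. It follows that $\rho(\F)=1$.

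Suppose that $\rho(A_w)=1$ for a nonempty word $w$. Form a graph $\Gamma_w$ on the same vertices, with an edge from $s$ to $t$ when $\Gamma$ has a walk from $s$ to $t$ labelled $w$. No vertex of $\Gamma_w$ has two different first-return walks. Otherwise their concatenations in the two orders would give different walks in $\Gamma$ with the same label and endpoints. Hence each strongly connected component of $\Gamma_w$ is a single cycle or a vertex without a loop.

After a permutation, $A_w$ is therefore block triangular, and each diagonal part is zero or block cyclic. One of the cyclic parts has spectral radius one, so the product of its blocks around the cycle has spectral radius one. This is a nonempty product of $B_1$ and $B_2$, contrary to the choice of that pair. Thus $\F$ lacks the finiteness property.
\end{proof}

\subsection{A theoretical example}

The choice $\cL=\{1^j:j\ge0\}$ gives the finiteness theorem of \cite{LX}. Taking for $\cL$ the nondecreasing words shows that the finiteness property holds whenever $\rank(A_iA_j)\le1$ for all $i>j$, whatever the ranks of the members.

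\begin{example}
Consider the pair
\[
\F=\left\{A=\bmat{1&1&0\\0&1&0\\0&0&0},\quad
B=\bmat{0&0&0\\0&1&1\\1&0&1}\right\}.
\]
\end{example}

All powers of $A$ and $B$ have rank two, so the criteria of \cite{LX,MorrisRank} give no information. However, $AB=xy^*$ with $x=(1,1,0)^T$ and $y=(0,1,1)^T$. Hence at most $k+1$ words of length $k$ have rank two, and Corollary \ref{criteria} applies.

We have $\rho(A)=\rho(B)=1$. A product involving both matrices is a cyclic permutation of a product of blocks $B^jA^i$ with $i,j\ge1$. Its spectral radius is the product of the corresponding numbers $y^*B^{j-1}A^{i-1}x=i(j-1)+1$. Therefore
\[
\rho(\F)=\max_{i,j\ge1}\bigl(i(j-1)+1\bigr)^{1/(i+j)}=\rho(B^4A^3)^{1/7}=10^{1/7}.
\]

\section{Convergence rate of rank-one approximation}

\subsection{General matrix families}

We begin by extending the rank-one formula of \cite{LX,AP} to a pair of bounds valid for arbitrary matrices. For a square matrix $A$, choose leading unit singular vectors $u_A,v_A$, and put
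\[
\T(A)=\sigma_1(A)u_Av_A^*,\qquad t_A=\sqrt{\sigma_2(A)/\sigma_1(A)}\in[0,1],
\]
with $t_A=0$ if $A=0$. All results below hold for every such choice. For a finite family $\cH$, give the complete directed graph on $\cH$, loops included, the three systems of weights
\begin{align*}
g^0(A,B)&=\sigma_1(A)\,|v_A^*u_B|,\\
g^\pm(A,B)&=\sigma_1(A)\max\bigl\{0,\ |v_A^*u_B|\pm(2t_A+t_B)\bigr\}.
\end{align*}
For $\bullet\in\{-,0,+\}$, define the maximum cycle mean
\[
\mu^\bullet(\cH)=\max\Bigl(\prod_{j=1}^lg^\bullet(H_j,H_{j+1})\Bigr)^{1/l},\qquad H_{l+1}=H_1,
\]
where the maximum is over $l\ge1$ and distinct members $H_1,\dots,H_l$ of $\cH$.

The weight of a walk is the product of the weights of its edges. Every walk decomposes into simple cycles and a path of bounded length. So the largest weight $W_l^\bullet$ of a walk with $l$ edges satisfies
\begin{equation}\label{walk}
\lim_{l\to\infty}(W_l^\bullet)^{1/l}=\mu^\bullet(\cH).
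\end{equation}
Since $\|\T(H_1)\cdots\T(H_l)\|=\sigma_1(H_l)\prod_{j<l}g^0(H_j,H_{j+1})$, we recover the rank-one formula $\rho(\T(\cH))=\mu^0(\cH)$.

\begin{Lemma}\label{enclosure}
Every finite family $\cH$ satisfies $\mu^-(\cH)\le\rho(\cH)\le\mu^+(\cH)$. If the cycle $H_1,\dots,H_l$ attains $\mu^-(\cH)$, then $\rho(H_1\cdots H_l)^{1/l}\ge\mu^-(\cH)$.
\end{Lemma}

\begin{proof}
Let $A,B\in\cH$ and $c=|v_A^*u_B|$. For $x=\alpha u_B+e$ with $e\perp u_B$, write $Ax=\alpha'u_A+e'$ with $e'\perp u_A$. Then
\begin{equation}\label{step}
\alpha'=\sigma_1(A)(\alpha\,v_A^*u_B+v_A^*e),\qquad
\|e'\|\le\sigma_2(A)\|x\|=\sigma_1(A)t_A^2\|x\|.
\end{equation}

For the lower bound, suppose that $g^-(A,B)>0$ and $\|e\|\le t_B|\alpha|$. Then $\|x\|\le2|\alpha|$ and $c-t_B>2t_A$. By (\ref{step}),
\begin{gather*}
|\alpha'|\ge\sigma_1(A)(c-t_B)|\alpha|\ge g^-(A,B)|\alpha|,\\
\|e'\|\le2\sigma_1(A)t_A^2|\alpha|\le t_A|\alpha'|.
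\end{gather*}
We may assume $\mu^-(\cH)>0$. Start with $u_{H_1}$ and apply $H_l,\dots,H_1$ in turn, repeatedly. This gives $\|(H_1\cdots H_l)^j\|\ge\mu^-(\cH)^{lj}$ for all $j$, which proves both lower bounds.

For the upper bound, suppose that $|\alpha|\le M$ and $\|e\|\le t_BM$. By (\ref{step}),
\begin{gather*}
|\alpha'|\le\sigma_1(A)(c+t_B)M\le g^+(A,B)M,\\
\|e'\|\le2\sigma_1(A)t_A^2M\le t_A\,g^+(A,B)M.
\end{gather*}
The image of any unit vector under $B$ satisfies the supposition with $M=\sigma_1(B)$. Hence, for any sequence $H_1,\dots,H_l$ in $\cH$,
\[
\|H_1\cdots H_l\|\le2\sigma_1(H_l)\prod_{j<l}g^+(H_j,H_{j+1}).
\]
Now apply (\ref{walk}).
\end{proof}

The cycles can be as long as $\cH$ is large, and some of their weights can be tiny. The next lemma controls the three cycle means independently of both difficulties.

\begin{Lemma}\label{stability}
Let $\cH$ be a finite family with $\rho(\cH)=1$. Suppose that a norm satisfies $\|x\|\le\|x\|_*\le K\|x\|$ for all $x$, and that
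\[
\|A\|_*\le1,\qquad\sigma_1(A)\sigma_2(A)\le\delta\le(8K^3)^{-2}\qquad(A\in\cH).
\]
Then
\[
|\mu^0(\cH)-1|\le2K^3\delta,\qquad
\mu^-(\cH)\ge1-8K^3\sqrt\delta,\qquad
\mu^+(\cH)\le1+6K^5\sqrt\delta.
\]
\end{Lemma}

\begin{proof}
We first prove the lower bounds. By (\ref{basic}), for every $l$ there are $H_1,\dots,H_l\in\cH$ and vectors $x_j=H_jx_{j-1}$ with $\|x_0\|_*=\dots=\|x_l\|_*=1$. Then $K^{-1}\le\|x_j\|\le1$, and so
\[
K^{-1}\le\sigma_1(H_j)\le K,\qquad\sigma_2(H_j)\le K\delta,\qquad t_{H_j}\le K\sqrt\delta.
\]
For $j\ge1$, write $x_j=\alpha_ju_{H_j}+e_j$ with $e_j\perp u_{H_j}$. We have $\|e_j\|\le K\delta$, and hence $(2K)^{-1}\le|\alpha_j|\le1$. By (\ref{step}),
\[
|\alpha_{j+1}|\le g^0(H_{j+1},H_j)|\alpha_j|+K^2\delta.
\]
It follows that
\begin{align*}
g^0(H_{j+1},H_j)&\ge(1-2K^3\delta)\frac{|\alpha_{j+1}|}{|\alpha_j|},\\
g^-(H_{j+1},H_j)&\ge g^0(H_{j+1},H_j)-3K^2\sqrt\delta
\ge(1-8K^3\sqrt\delta)\frac{|\alpha_{j+1}|}{|\alpha_j|}.
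\end{align*}
Along the walk $H_l,\dots,H_1$, the ratios telescope to $|\alpha_l|/|\alpha_1|\ge(2K)^{-1}$. Letting $l\to\infty$ in (\ref{walk}) gives the lower bounds for $\mu^0$ and $\mu^-$.

For the upper bounds, put $h_A=\|u_A\|_*\in[1,K]$ and $\beta_A=\|\T(A)\|_*$. Then
\[
K^{-1}\sigma_1(A)\le\beta_A\le K\sigma_1(A),\qquad\beta_A\le1+K\sigma_2(A).
\]
Either $\sigma_1(A)\le K^{-1}$ or $\sigma_2(A)\le K\delta$. In both cases $\beta_A\le1+K^2\delta$. Moreover,
\[
g^0(A,B)\,h_A=\|\T(A)u_B\|_*\le\beta_Ah_B.
\]
The factors $h_A$ cancel around a cycle, so $\mu^0(\cH)\le1+K^2\delta$. Similarly,
\[
g^+(A,B)\frac{h_A}{h_B}\le\beta_A+K\sigma_1(A)(2t_A+t_B)
\le\beta_A(1+2K^2t_A)(1+K^2t_B).
\]
Multiply around a cycle and collect the factors belonging to each vertex. Since $t_A\le1$ and $\beta_At_A\le K\sigma_1(A)t_A\le K\sqrt\delta$, we obtain
\[
\mu^+(\cH)\le\max_{A\in\cH}\beta_A(1+5K^4t_A)\le1+K^2\delta+5K^5\sqrt\delta\le1+6K^5\sqrt\delta.\qedhere
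\]
\end{proof}

For a finite family $\F$ with $\rho(\F)>0$ and index $r$, define
\begin{gather*}
R_k=\rho\bigl(\T(\Lambda^r\F_k)\bigr)^{1/(rk)},\\
L_k=\max_{1\le s\le n}\mu^-(\Lambda^s\F_k)^{1/(sk)},\qquad
U_k=\mu^+(\Lambda^r\F_k)^{1/(rk)}.
\end{gather*}
The definition of $L_k$ involves neither $r$ nor $\theta$.

\begin{Theorem}\label{exp}
Let $\F\subset\IC^{n\times n}$ be any finite family with $\rho(\F)>0$. Let $\theta<1$ be its gap ratio (\ref{index}), and let $\theta<\tau<1$. The following hold, with implied constants depending only on $\F$ and $\tau$.
\begin{enumerate}
\item[(1)] $|R_k-\rho(\F)|=O(\tau^k)$.
\item[(2)] $L_k\le\rho(\F)\le U_k$ for every $k\ge1$, and $U_k-L_k=O(\tau^{k/2})$.
\item[(3)] A cycle attaining $L_k$ gives a concatenation $w$ of distinct words of length $k$ with $\rho(A_w)^{1/|w|}\ge L_k$.
\item[(4)] If $\theta=0$, then $L_k=R_k=U_k=\rho(\F)$ for all sufficiently large $k$.
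\end{enumerate}
\end{Theorem}

\begin{proof}
All quantities are homogeneous, so we may assume $\rho(\F)=1$. Suppose that $L_k$ is attained in the exterior power $s$ by the cycle of words $w_1,\dots,w_l$, and put $w=w_1\cdots w_l$. By Lemma \ref{enclosure},
\[
L_k^{skl}\le\rho(\Lambda^sA_w)\le\rho(A_w)^s\le1.
\]
This proves (3) and $L_k\le1$. The same lemma gives $U_k\ge1$, because $\rho(\Lambda^r\F_k)=1$.

By Lemma \ref{norm}, for all large $k$ the family $\cH=\Lambda^r\F_k$ satisfies the hypotheses of Lemma \ref{stability} with $\delta=C\tau^k$ and with $K$ independent of $k$. Therefore
\[
R_k^{rk}=1+O(\tau^k),\qquad L_k^{rk}\ge1-O(\tau^{k/2}),\qquad U_k^{rk}\le1+O(\tau^{k/2}).
\]
Taking roots proves (1) and (2).

Finally, all sufficiently long products from a family with JSR zero vanish \cite{Jungers}. So if $\theta=0$, the members of $\F_k$ have rank at most $r$ for large $k$. The members of $\Lambda^r\F_k$ then have rank at most one, and the three systems of weights coincide. Hence $L_k\ge R_k=U_k$, and (2) gives (4).
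\end{proof}

The exterior powers need not be formed. Let the columns of $U_s(A)$ and $V_s(A)$ be the first $s$ left and right singular vectors of $A$. The weights for $\Lambda^sA\ne0$ and $\Lambda^sB$ are obtained from
\[
\sigma_1(\Lambda^sA)=\prod_{j\le s}\sigma_j(A),\quad
t_{\Lambda^sA}^2=\frac{\sigma_{s+1}(A)}{\sigma_s(A)},\quad
|v_{\Lambda^sA}^*u_{\Lambda^sB}|=\bigl|\det\bigl(V_s(A)^*U_s(B)\bigr)\bigr|.
\]
Given the weights, Karp's algorithm computes each cycle mean in $O(m^{3k})$ operations.

The quantities $R_k$ and $U_k$ require the index. The case $r=1$ has a finite certificate: it holds if and only if $\max_{A\in\F_k}\|\Lambda^2A\|^{1/k}<L_k^2$ for some $k$. This follows from (\ref{basic}), Theorem \ref{exp}(2), and the inequality $\|\Lambda^sA\|\le\|\Lambda^2A\|\|A\|^{s-2}$ for $s\ge2$.

The word in part (3) may have length $km^k$. Thus our rate is measured by the length of the products whose SVDs are used. We do not claim a better rate than \cite{MorrisRapid} for the lower bounds in (\ref{basic}).

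\subsection{Nonnegative and spanning families}

We now return to the sequence $\tilde\rho_k$ in (\ref{LXformula}). A nonnegative family has a primitive product exactly when it has a positive product. So part (1) below supplies a rate for the limit formula of \cite{LX}, and extends that formula to a class of complex families.

\begin{Theorem}\label{original}
Let $\F\subset\IC^{n\times n}$ be finite.
\begin{enumerate}
\item[(1)] Suppose that, for some $q\ge1$, either $\F_q$ spans $\IC^{n\times n}$, or $\F$ is nonnegative and $\F_q$ contains an entrywise positive matrix. Then $|\tilde\rho_k-\rho(\F)|=O(1/k)$.
\item[(2)] If all members of $\F$ are entrywise positive, then $r=1$ and $|\tilde\rho_k-\rho(\F)|=O(\tau^k)$ for every $\tau\in(\theta,1)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
In each case some product has nonzero trace, so we may assume $\rho(\F)=1$.

Under either hypothesis of (1), there is $c>0$ such that every product $A$ satisfies
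\[
c\|A\|\le\max_{B\in\F_q}|\tr(AB)|.
\]
The right side is at most $n$ by (\ref{basic}). Hence $\rho(\Rk(\F_k))\le\max_{A\in\F_k}\|A\|\le n/c$. For $k>q$, choose $A\in\F_{k-q}$ with $\|A\|\ge1$, and then $B\in\F_q$ with $|\tr(AB)|\ge c$. As in \cite{LX}, the definition of $\Rk$ gives $\rho(\Rk(AB))\ge|\tr(AB)|/n$. Thus $c/n\le\tilde\rho_k^{\,k}\le n/c$, which proves (1).

For (2), the first and last factors of a product bound the ratios between its entries. So $\tr A\ge c\,\sigma_1(A)$ for some $c>0$ and all products $A$. By Birkhoff's theorem \cite{Birkhoff}, a positive matrix contracts Hilbert's projective metric on the positive cone by a factor less than one. Hence there is $\kappa\in(0,1)$ such that all cross ratios $a_{ij}a_{i'j'}/(a_{ij'}a_{i'j})$ of $A\in\F_k$ equal $1+O(\kappa^k)$. The $2\times2$ minors of $A$ are then $O(\kappa^k\|A\|^2)$, so $\sigma_2(A)=O(\kappa^k\sigma_1(A))$. This shows that $r=1$. It also shows that, for large $k$,
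\[
|\tr\T(A)|\ge c\,\sigma_1(A)-n\sigma_2(A)>\sigma_2(A)\qquad(A\in\F_k).
\]
Therefore $\Rk(A)=\T(A)$ and $\tilde\rho_k=R_k$ for large $k$. Theorem \ref{exp} completes the proof.
\end{proof}

\section{Examples}

\subsection{Sharpness of the exponential rate}

Let $0<\lambda<1$, and let $\F=\{A\}$, where
\[
A=\bmat{1&\lambda-1\\0&\lambda},\qquad A^k=\bmat{1&\lambda^k-1\\0&\lambda^k}.
\]
Then $\rho(\F)=1$, $r=1$ and $\theta=\lambda$. The orthogonal factor in the polar decomposition of $A^k$ is a rotation, so the singular vectors of $A^k$ satisfy $v_1^*u_1=v_2^*u_2=\tr(A^k)/(\sigma_1+\sigma_2)$. Since $\sigma_1\sigma_2=\lambda^k$ and $\sigma_1^2\to2$,
\[
R_k^k=\frac{1+\lambda^k}{1+\lambda^k/\sigma_1^2}=1+\tfrac12\lambda^k+o(\lambda^k).
\]
Hence $R_k-\rho(\F)\sim\theta^k/(2k)$. For this family, the estimate in Theorem \ref{exp}(1) fails for every $\tau\in(0,\theta)$.

\subsection{A pair for which the exterior power is needed}

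Consider
\[
\F=\left\{A_1=\bmat{0&2\\1/2&0},\quad A_2=\frac1{64}\bmat{1&1\\1&1}\right\}.
\]
For the norm $\|x\|_*=\|(x_1,2x_2)\|$, the matrix $A_1$ is an isometry and $\|A_2\|_*\le1/16$. So $\rho(\F)=1$, and every product containing $A_2$ has Euclidean operator norm at most $1/8$.

For odd $k$ we have $A_1^k=A_1$. Both singular terms of this matrix have square zero and norm at most $2$. Every product of two members of $\Rk(\F_k)$ therefore has norm at most $1/4$, and
\[
\tilde\rho_k\le2^{-1/k}\qquad(k\text{ odd}).
\]
Thus the order $1/k$ in Theorem \ref{original}(1) is sharp, even for nonnegative families with a positive member. The same bound holds with $\T$ in place of $\Rk$. On the other hand, $|\det A_1|=1$ gives $r=2$, and $L_k=R_k=U_k=1$ for every $k$. For the singleton $\{A_1\}$ we have $\tilde\rho_k=0$ at every odd $k$, so the limit superior in (\ref{LXformula}) is not a limit in general.

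\section{Concluding remarks}

The finiteness theorem for rank-one members is a special case of a theorem about rank-one products. A factor-closed set of words can be exempted from the rank-one requirement precisely when it does not contain all concatenations of two distinct words of equal length. For an arbitrary finite family with positive JSR, long products are close to rank one in the exterior power given by the index. This yields a rank-one characterization of the JSR with exponentially small error.

The gap ratio and the constants in these estimates depend on the family, and we have proved no rate that is uniform over all families. The lower bounds $L_k$ can always be computed, whereas the upper bounds $U_k$ require the index. We have given a certificate for the index only when it equals one.

\end{document}
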